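# Deadlock Resolution with Few OR Nodes: A Conditional Linear Lower Bound, and the Gap of the Natural LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Hajiaghayi and Talwar approximate generalized deadlock resolution within O(n_o log n log log n), where n is the number of nodes and n_o the number of OR nodes. We ask how far the factor n_o can be reduced. For every fixed ε > 0 we obtain ratio εn_o + O(log n log log n) in polynomial time. Our main result rules out ratio o(n_o), even in time f(n_o)·poly(n) and with no cycle among the AND nodes. It assumes that approximating 2-CSPs with K variables over an alphabet Σ takes time |Σ|^{Ω(K)}, which follows from the Strongish Planted Clique Hypothesis. With uniform weights, and under the same assumption, time bound and restriction, the threshold is n_o/log n_o.

We also settle their question on the integrality gap of the natural LP, without any assumption. With n_a ≤ n/2 AND nodes the worst gap is Θ(n_a log(n/n_a)), and in general it is Θ(n).

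## 1 Introduction

Picture a workshop in which all work has stopped. Most workers need several particular tools, each held by someone else. A few are flexible, and can continue as soon as any one of several colleagues finishes. The foreman may send workers home to free their tools, and wants to lose as little work as possible. One plan is to take the flexible workers one at a time and unblock each as cheaply as he can. This plan pays once per flexible worker, although a single good decision might have unblocked them all. Can the foreman do much better in reasonable time?

This is the *generalized deadlock resolution* problem (GDR) of Jain, Hajiaghayi and Talwar [1]. The workers are transactions, and the flexible ones are the OR nodes of a wait-for graph. With n_a AND nodes and n_o OR nodes, [1] gives ratios O(n_a log n) and O(n_o log n log log n). It also shows that GDR is as hard as directed Steiner tree, and asks for the integrality gap of a natural linear program.

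Later work gives more lower bounds. GDR contains the minimum monotone satisfying assignment problem, which is NP-hard to approximate within 2^{log^{1−o(1)} n} by Dinur and Safra [2]. For bounds in terms of n_o, one can let each OR node select an edge and pay for its endpoints. The 2-CSP lower bound of Dinur and Manurangsi [3] then gives hardness n_o^{1/4−o(1)} under the Exponential Time Hypothesis (ETH). The result of Manurangsi, Rubinstein and Schramm [4] on smallest k-edge subgraph rules out o(√n_o) under their Strongish Planted Clique Hypothesis. This is the strongest earlier bound that we know. Selecting edges cannot give more, since k edges have Ω(√k) endpoints. Guruswami, Lin, Ren and Zheng [5] study monotone satisfying assignments with a different parameter, the size of the solution.

A refutation of ETH was announced in 2026 (see [6, 7]). None of our results assumes ETH.

### 1.1 Our Results

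We raise the lower bound from √n_o to n_o. Under a quantitative form of the Parameterized Inapproximability Hypothesis of [8], which follows from the hypothesis of [4], no algorithm running in time f(n_o)·poly(n) has ratio o(n_o). With uniform weights, none has ratio o(n_o/log n_o) (Theorem 1). Both bounds hold when the AND nodes induce an acyclic graph, and there we give matching algorithms (Theorems 4 and 5). Cycles among the AND nodes add only O(log n log log n) to these ratios.

In the reduction, each OR node asks for values of a small fraction of the variables of a CSP. A satisfying assignment serves all OR nodes at once. We must show that, when the CSP is far from satisfiable, the OR nodes can share almost none of their cost. To this end we attach to each value a table of short fingerprints of *all* the variables. A table that many OR nodes share can then be decoded into a good assignment.

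Joint fingerprints of all variables appear in the set cover reductions of [9, 10], and [6] combines them with list recovery. We also use designs in the style of Nisan and Wigderson [11] and lossless expanders [12]. What is new is the way these are combined, so that the loss does not grow with the number of OR nodes.

Finally, we determine the integrality gap of the LP of [1] (Theorem 3). For n_a ≤ n^{1−Ω(1)} it is Θ(n_a log n). Thus no rounding analysed against this LP improves on the O(n_a log n) algorithm in that range.

## 2 Problem Definition and Preliminary Results

A *wait-for graph* is a digraph on V = V_a ∪ V_o with nonnegative node weights w. The nodes of V_a are AND nodes and those of V_o are OR nodes. A node *waits for* its outneighbors, and every OR node has at least one.

Killing a set S *releases* its nodes. After that, an AND node is released once all its outneighbors are released, and an OR node once one of them is. The set S is *feasible* if every node is eventually released. GDR asks for a feasible set of minimum weight, and OPT denotes this weight. Deleting the nodes released by any set leaves an instance whose optimum is at most OPT.

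Logarithms are to base 2. A weight of ∞ stands for a sufficiently large number.

### 2.1 The Hypotheses

A *2-CSP* has variables 1, …, K over an alphabet Σ, and an explicitly listed constraint for each unordered pair of variables. It is *γ-far* if every assignment violates at least a γ fraction of the pairs. Exhaustive search tries |Σ|^K assignments.

**Hypothesis 1.** There are γ, κ > 0 such that, for infinitely many K, no O(|Σ|^{κK})-time algorithm distinguishes satisfiable 2-CSPs on K variables from γ-far ones.

**Hypothesis 2 (Strongish Planted Clique [4]).** There are δ ∈ (0, 1/2) and κ > 0 such that no randomized O(ν^{κ log ν})-time algorithm distinguishes, with success probability 2/3, the random graph G(ν, 1/2) from G(ν, 1/2) with a clique planted on ⌈ν^δ⌉ random vertices.

The following is a standard grouping argument.

**Proposition 1.** *For 2 ≤ K ≤ log ν, planted clique reduces, with error o(1) and in time poly(ν, |Σ|), to distinguishing satisfiable from ½-far 2-CSPs with K variables and log|Σ| ≤ 17 log²ν / K. Hence Hypothesis 2 implies Hypothesis 1.*

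*Proof.* Fix K disjoint sets of ⌊ν/K⌋ vertices, and let r = ⌈16 log ν / K⌉. Variable p ranges over the r-subsets of the p-th set. A pair of variables is satisfied if all edges between the two subsets are present.

With high probability a planted clique has r vertices in every set, and the CSP is then satisfiable. In G(ν, 1/2), the probability that some assignment satisfies half of the pairs is at most

ν^{Kr} · 2^{K²} · 2^{−r²K(K−1)/4} ≤ 2^{K² − Kr log ν} = o(1).

For the last statement, fix a large K and note that |Σ|^K ≤ ν^{17 log ν}. □

## 3 Hardness Results and the Natural LP

**Theorem 1.** *The following hold even when the AND nodes induce an acyclic graph.*

*(a) Under Hypothesis 1, for any function f, no algorithm for GDR running in time f(n_o)·poly(n) has ratio o(n_o). With uniform weights, none has ratio o(n_o/log n_o).*

*(b) Under Hypothesis 2, no polynomial-time algorithm has ratio o(n_o) + polylog n.*

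*(c) For any ε > 0, no polynomial-time algorithm has ratio O(n_o/log^ε n_o) + polylog n, unless 3SAT with N clauses has a randomized 2^{N^{1−Ω(1)}}-time algorithm.*

Parts (b) and (c) both exclude ratio n_o^{1−ε}·polylog n. The assumption in (c) is the randomized form of the Satisfiability Hypothesis (see [7]). All three parts come from one reduction.

**Theorem 2.** *Fix γ ∈ (0, 1] and let θ = γ/20. Let t ≥ 1 and m ≥ 3t²/θ⁴ be integers, and put*

K = mt,  s = ⌊exp(θ⁴m/(3t))⌋.

*There is a randomized algorithm that takes a 2-CSP Ψ on K variables and runs in time (2^{K²}|Σ|)^{O(m)}. It either correctly reports that Ψ is unsatisfiable, or outputs a wait-for graph with s OR nodes and no cycle of AND nodes, such that:*

1. *If Ψ is satisfiable, then OPT ≤ K. This remains true if all weights are set to 1.*
2. *If Ψ is γ-far, then, except with probability 1/15, we have OPT ≥ θ³Ks/t³, and OPT ≥ s when all weights are set to 1.*

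*The implied constant depends only on γ. The algorithm can be made deterministic and error-free in additional time depending only on K and γ.*

### 3.1 Designs and Fingerprints

We keep the parameters of Theorem 2 and put T = t²/θ². Note that 2 ≤ s ≤ 2^K. The first lemma gives the sets of variables seen by the OR nodes.

**Lemma 1.** *In time 2^{O(K)} one can find m-element sets P_1, …, P_s ⊆ [K] with the following property. Let I ⊆ [s] with |I| ≥ T. Choose i ∈ I uniformly, and then p, q ∈ P_i uniformly and independently. Then (p, q) is within total variation distance θ of uniform on [K]². In particular, p is within θ of uniform on [K].*

*Proof.* Split [K] into m groups of size t. Each P_i takes one element from each group. By the Chernoff bound, a random such set meets a fixed one in more than (1+θ²)m/t elements with probability at most exp(−θ⁴m/(3t)) ≤ 1/s. So a greedy search through the t^m ≤ 2^K candidates finds s sets whose pairwise intersections have size at most (1+θ²)m/t.

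The collision probability of (p, q) is

E_{i,j∈I} |P_i ∩ P_j|²/m⁴ ≤ 1/(Tm²) + (1+θ²)²/K² ≤ (1+4θ²)/K².

By Cauchy–Schwarz, the distance from uniform is at most ½√(4θ²) = θ. □

The second lemma gives each value K fingerprints. Each is short, but a random one usually identifies the value among s candidates.

**Lemma 2.** *There are maps h_1, …, h_K : Σ → {0,1}^β, with Kβ = O(log|Σ| + K²), that have the following property. For every distribution μ on Σ with support of size at most s, there are decoders D_1, …, D_K : {0,1}^β → Σ such that*

Pr_{u∼μ, b∈[K]} [D_b(h_b(u)) ≠ u] ≤ θ.

*The maps can be sampled in time poly(2^{K²}|Σ|) with failure probability at most 1/15. They can be found deterministically in additional time depending only on K and θ.*

*Proof.* Put σ = ⌈log s⌉, ζ = θ/4, A = 1 + ⌈6/ζ⌉ and Γ = {0,1}^{Kσ}. We first treat the alphabet Γ. Choose independent random maps g_1, …, g_K : Γ → {0,1}^{Aσ}. We want

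∑_b (|L| − |g_b(L)|) ≤ ζK|L| for all L ⊆ Γ with |L| ≤ s.  (1)

Fix L of size ℓ, and expose the Kℓ values g_b(z), z ∈ L, one at a time. Each repeats an earlier value of the same map with conditional probability at most 2^{−(A−1)σ}. So L violates (1) with probability at most 2^{Kℓ}·2^{−(A−1)σζKℓ} ≤ 2^{−5Kσℓ}. There are at most 2^{Kσℓ} sets of size ℓ. Hence (1) fails with probability at most ∑_{ℓ≥1} 2^{−4ℓ} = 1/15. Maps satisfying (1) can also be found by exhaustive search, which does not involve Σ.

Assume (1). Take a distribution on at most s points z_1, z_2, … of Γ, with probabilities μ_1 ≥ μ_2 ≥ …. Decode a value of g_b to the first z_j that has this value. Let e_j be the number of b for which z_j is decoded wrongly. Applying (1) to {z_1, …, z_j} gives e_1 + … + e_j ≤ ζKj. Summing by parts,

∑_j μ_j e_j ≤ ζK ∑_j j(μ_j − μ_{j+1}) = ζK.

So the decoding error is at most ζ.

Now let d = 4⌈log|Σ|/(Kσ)⌉. A Hamming ball of radius d/2 in Γ^d has at most 2^d|Γ|^{d/2} ≤ |Γ|^{3d/4} words, and |Σ| ≤ |Γ|^{d/4}. We can therefore greedily encode Σ by words of Γ^d at pairwise distance more than d/2. Define h_b(u) by applying g_b to each letter of the encoding of u. Then Kβ = KAσd = O(log|Σ| + K²).

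The decoder D_b first decodes each letter as above, using the distribution that μ induces on that letter. It then returns an element of Σ whose encoding is nearest to the result. The expected fraction of wrong letters is at most ζ, and D_b errs only if at least a quarter of the letters are wrong. By Markov's inequality this has probability at most 4ζ = θ. □

### 3.2 The Reduction

An *item* is a triple (p, u, v). It has a position p ∈ [K], a value u ∈ Σ, and a table v : [K] → {0,1}^β.

A *bundle for i* is a set of m items (p, u_p, v_p), one for each p ∈ P_i, such that:

- the values u_p satisfy all constraints of Ψ between variables of P_i;
- v_b(p) = h_b(u_p) for all b, p ∈ P_i.

If some i has no bundle, we report that Ψ is unsatisfiable. Otherwise the graph has three layers.

- For each i ∈ [s], an OR node o_i of weight m waits for the bundles for i.
- For each i and each bundle for i, an AND node of weight m waits for the items of that bundle.
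- For each item, an AND node of weight 1 waits for all of o_1, …, o_s.

An item is described by O(log|Σ| + K²) bits and a bundle by m items. This gives the running time in Theorem 2. The main step is to show that bundles for different OR nodes overlap little.

**Lemma 3.** *Suppose that Ψ is γ-far and that the maps h_b satisfy Lemma 2. Let I ⊆ [s], and let B_i be a bundle for i, for each i ∈ I. Then |⋃_{i∈I} B_i| ≥ θ³m|I|/t².*

*Proof.* Suppose that the union has fewer than θ³m|I|/t² = θm|I|/T items. Let u_{i,p} be the value at position p in B_i. For an item x, let I_x = {i ∈ I : x ∈ B_i}. Call x *popular* if |I_x| ≥ T.

Choose i ∈ I uniformly, and then p, q, b ∈ P_i uniformly and independently. Let x and y be the items of B_i at positions p and b. Unpopular items account for fewer than θm|I| of the m|I| incidences between items and the bundles B_i. So each of x and y is unpopular with probability at most θ. All bundles have the same size. Hence i is uniform in I_x when we condition on x, and uniform in I_y when we condition on y.

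*The fingerprints inside a bundle are usually decoded correctly.* For each position p that can occur, the conditional distribution of u_{i,p} has support of size at most s. Let D_{p,1}, …, D_{p,K} be its decoders from Lemma 2. For the other positions choose arbitrary decoders. Let E be the event

D_{p,b}(h_b(u_{i,p})) ≠ u_{i,p}.

This event depends only on x and b. If b were uniform in [K] and independent of x, then E would have probability at most θ. Conditioned on any popular x, the actual b is within θ of uniform, by Lemma 1 applied to I_x. Adding the probability that x is unpopular, we get Pr[E] ≤ 3θ.

*One popular table yields a good assignment.* The item y is popular with probability at least 3/4. So there is a popular item y₀ = (b₀, u, v) with Pr[E | y = y₀] ≤ 4θ. Define an assignment to all the variables by

a_j = D_{j,b₀}(v(j)) for j ∈ [K].

Condition on y = y₀. By the definition of a bundle, v(p) = h_{b₀}(u_{i,p}). Hence a_p = u_{i,p} except with probability 4θ. By symmetry the same holds for q. The values in B_i satisfy all their constraints, so (p, q) is a pair violated by a with probability at most 8θ. Here a pair with p = q counts as not violated.

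By Lemma 1 applied to I_{y₀}, a uniform pair in [K]² is violated with probability at most 9θ. Since Ψ is γ-far, this probability is at least γ(1 − 1/K) ≥ 10θ, a contradiction. □

*Proof of Theorem 2.* Let (u_p) be a satisfying assignment, and put v_b(p) = h_b(u_p) for all b, p ∈ [K]. The K items (p, u_p, v_p) contain a bundle for every i. In particular, a report of unsatisfiability is always correct. Killing these items releases every o_i, then every item, and then every bundle. So OPT ≤ K.

Now let Ψ be γ-far and let S be feasible. Let I be the set of i such that S contains neither o_i nor a bundle for i. For i ∈ I, some bundle B_i is released before o_i, and so are its items. These items wait for o_i, so they must have been killed. If OR nodes and bundles have weight W, Lemma 3 gives

w(S) ≥ W(s − |I|) + θ³m|I|/t² ≥ s·min{W, θ³m/t²}.

For W = m this is θ³Ks/t³. For W = 1 it is s, because m ≥ t²/θ³. □

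*Proof of Theorem 1.* In each part we run the supposed algorithm on the graph of Theorem 2. The weight of its answer decides the CSP whenever its ratio is below θ³s/t³, or below s/K for uniform weights.

(a) Let γ and κ be as in Hypothesis 1. Fix t, and let K be a sufficiently large constant. Discarding fewer than t variables makes K a multiple of t and leaves a γ-far CSP (γ/2)-far. Apply the deterministic reduction with γ/2 in place of γ.

Since s and f(s) are constants, the total time is O(|Σ|^{cK/t}), where c depends only on γ and on the exponent of the algorithm. We choose t > c/κ. As K grows, s tends to infinity and K = Θ(t² log s). So for every sufficiently large K, a ratio o(s) is below θ³s/t³, and a ratio o(s/log s) is below s/K. This contradicts Hypothesis 1.

(b) Fix a large t, and apply Proposition 1 with K = t⌊√(log ν)/t⌋. The total time is 2^{O((K³ + log²ν)/t)}, which is O(ν^{κ log ν}) if t is large enough. Here log n = O(log²ν), while s = 2^{Ω(√(log ν))}. So the ratio of the algorithm is o(s), and Hypothesis 2 fails.

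(c) Assume ε ≤ 1. Dinur's PCP theorem [13] turns a formula with N clauses, in polynomial time, into M binary constraints on a bounded-degree graph over a fixed alphabet, where we may take N ≤ M ≤ N·polylog N. If the formula is satisfiable then so are the constraints. Otherwise every assignment violates a fixed positive fraction of them.

Put t = ⌈N^{ε/100}⌉, m = ⌈N^{1/5}⌉ and K = mt. Distribute the vertices at random into K groups. By the bounded differences inequality, with high probability every group has O(M/K) vertices and every two groups together span O(M/K²) edges. Treat each group as one variable, and ignore the O(M/K) edges inside groups. This gives a 2-CSP with log|Σ| = O(M/K) that is satisfiable or Ω(1)-far, according to the formula.

The total time is 2^{O((K³+M)/t)} = 2^{N^{1−Ω(1)}}. Also log s = Ω(N^{0.19}). Hence t³ = o(log^ε s) and polylog n = o(s/t³), so the algorithm decides the formula. □

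Our graphs are also instances of red-blue set cover: the OR nodes are the blue elements, the items are the red elements, and the bundles are the sets. So Lemma 3 with I = [s] shows that, under Hypothesis 1, red-blue set cover with k blue elements has no o(k)-approximation in time f(k)·poly(n).

### 3.3 The Natural LP and Its Gap

Call a nonempty set H *deadlocked* if it contains all outneighbors of each of its OR nodes, and some outneighbor of each of its AND nodes. A set is feasible exactly when it meets every deadlocked set. LP 1 of [1] minimizes ∑ w_v x_v subject to x ≥ 0 and x(H) ≥ 1 for every minimal deadlocked set H.

**Theorem 3.** *For 1 ≤ a ≤ n/2, the largest integrality gap of LP 1 on graphs with at most n nodes and at most a AND nodes is Θ(a log(n/a)). Over all graphs with at most n nodes it is Θ(n).*

*Proof.* We start with the upper bound. Let H be a minimal deadlocked set. Form Z ⊆ H by choosing one outneighbor in H for each AND node of H. If H has no AND node, let Z be any single node of H. Close Z under the outgoing edges of OR nodes. The result is a deadlocked subset of H, so it equals H.

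Thus H is determined by a set of at most a nodes, and the LP has at most (en/a)^a constraints. A covering LP with R constraints has gap at most 1 + ln R [14]. This gives the first upper bound, and R ≤ 2^n gives the second.

For the lower bound, let d = 100. For every q above some constant q₀ there is a d-regular graph on q vertices whose nontrivial eigenvalues are at most d/4 in absolute value (see [15]). By the expander mixing lemma, a vertex set X spans at most (d|X|²/q + d|X|/4)/2 edges. Hence:

(∗) A nonempty set X that spans at least d|X|/4 edges has |X| ≥ q/4.

Fix an integer B ≥ 1. For each vertex j, create an AND node g_j of weight ∞. Also create 2B *tokens*, which are OR nodes of weight 1 that wait only for g_j. For every choice of B tokens of j and d/2 neighbors j′ of j, create an OR node of weight ∞ that waits for these tokens and these nodes g_{j′}. Let g_j wait for all the OR nodes of weight ∞ created for j. There are q AND nodes, and at most q·2^{2B+d+1} nodes in all.

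*The fractional optimum is at most 8.* Let H be deadlocked, and let X = {j : g_j ∈ H}. Following outgoing edges of OR nodes shows that X is nonempty. Each j ∈ X has at least d/2 neighbors in X and at least B tokens in H. By (∗), H contains at least Bq/4 tokens. So giving each token the value 4/(Bq) is feasible, and this costs 8.

*The integral optimum is at least Bq/8.* Take a feasible set of tokens, and let Y be the set of vertices with more than B killed tokens. For j ∉ Y, at least B tokens of j remain unreleased until g_j is released. So more than d/2 neighbors j′ of j have g_{j′} released before g_j. In particular, Y is nonempty.

If |Y| ≤ q/2, add to Y the first |Y| other vertices in order of release. The resulting 2|Y| vertices span at least d|Y|/2 edges, so (∗) gives |Y| ≥ q/8. In either case at least Bq/8 tokens are killed.

The gap is therefore at least Bq/64. It remains to choose the parameters, and we may assume that n is large.

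- If n/a < 2^{d+3}, take B = 1 and q = ⌊n/2^{d+3}⌋.
- If n/a ≥ 2^{d+3} and a > q₀, take q = a and B = ⌊(log(n/a) − d − 1)/2⌋.
- If a ≤ q₀, use the gadget of a single vertex without neighbors, with B = Θ(log n). Its fractional optimum is at most 2, and its integral optimum is B + 1.

Each case gives Ω(a log(n/a)). Taking a = ⌊n/2⌋ gives Ω(n). □

The LP is weak even with a single OR node. The proof applies the duality of Agarwal and Charikar [16] to the graph used in [1, Theorem 4].

**Proposition 2.** *LP 1 has integrality gap n^{Ω(1)} on graphs with one OR node.*

*Proof.* Li and Laekhanukit [17] construct acyclic directed Steiner tree instances on N vertices, with edge costs c and capacities y, that have two properties. Every cut between the root and a terminal has capacity at least 1. The cheapest Steiner tree has cost τ ≥ N^{Ω(1)} ∑ c_e y_e.

Reverse every edge e and subdivide it by an AND node of weight y_e. Make the original vertices AND nodes of weight ∞. Add an OR node o of weight ∞ that waits for the terminals, and let the root wait for o.

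A feasible set must cut some terminal from the root, so OPT ≥ 1. Every cycle passes through o. So a deadlocked set contains o, all terminals, and a path from each terminal to the root. Hence x_e = c_e/τ is feasible for LP 1, and its value is N^{−Ω(1)}. □

## 4 Approximation Algorithms

In this section we match both bounds of Theorem 1(a). Every feasible set meets every cycle of AND nodes. We therefore begin by killing an approximate feedback vertex set of the graph induced by V_a, and deleting the released nodes. By [18, 19] this costs at most α·OPT, where α = O(log n log log n). If there is no such cycle, we take α = 0. From now on the graph D induced by the AND nodes is acyclic.

A *c–Z separator* is a set of nodes that meets every path in D from c to Z, endpoints included. Given a sequence o_1, …, o_r of distinct OR nodes, let Z_j be the set of AND nodes with an outneighbor in V_o ∖ {o_1, …, o_{j−1}}. Then Z_1 ⊇ … ⊇ Z_r. We say that S *serves* o_j if one of the following holds.

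1. The node o_j is in S.
2. The node o_j has an outneighbor among o_1, …, o_{j−1}.
3. The set S contains a c–Z_j separator for some AND outneighbor c of o_j.

**Claim.** *A set that serves o_1, …, o_r releases them. A feasible set serves all OR nodes, if they are listed in the order in which it releases them.*

*Proof.* For the first statement, use induction on j. Only case 3 needs an argument. The nodes reachable from c in D − S avoid Z_j. So they wait only for each other, for killed nodes, and for o_1, …, o_{j−1}. Since D is acyclic, they are all released. The node c is killed or is one of them, so o_j is released.

For the second statement, suppose that cases 1 and 2 fail for o_j. Then some AND outneighbor c is released before o_j. A path from c to Z_j that avoids S would force an OR node outside {o_1, …, o_{j−1}} to be released before c. This is impossible. □

### 4.1 Nested Separator Algorithm

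We use the divide-and-conquer method for multicut with ordered terminals, due to Erbacher, Jaeger, Talele and Teutsch [20].

**Lemma 4.** *Given nodes c_1, …, c_r and sets Z_1 ⊇ … ⊇ Z_r, one can find in polynomial time a set that is a c_j–Z_j separator for every j, and whose weight is at most ⌈log(r+1)⌉ times the minimum.*

*Proof.* Let X* be an optimal solution. A recursive call receives a node set U and an interval of indices with middle index k. It finds a minimum-weight node cut X in D[U] between Z_k and the nodes c_j of the interval with j ≤ k. Since Z_k ⊆ Z_j for these j, we have w(X) ≤ w(X* ∩ U).

Let U_1 be the set reachable from these nodes c_j in D[U] − X, and let U_2 = U ∖ (X ∪ U_1). No c_k–Z_k path survives. For j < k, a surviving c_j–Z_j path lies in U_1. For j > k, such a path ends in Z_k, so it lies in U_2. We recurse on U_1 with the smaller indices and on U_2 with the larger ones.

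There are ⌈log(r+1)⌉ levels. The sets U on one level are disjoint, so each level costs at most w(X*). □

### 4.2 Few OR Nodes Algorithm

**Theorem 4.** *For every integer t ≥ 1, GDR can be approximated in time n^{O(t)} within ⌈n_o/t⌉·⌈log(t+1)⌉ + α. In particular, for every fixed ε > 0, ratio εn_o + O(1) + α is attainable in polynomial time.*

*Proof.* We work in rounds. Let r be the smaller of t and the number of remaining OR nodes. Try all sequences o_1, …, o_r and all ways of serving each o_j, including the choice of c in case 3. For each guess, take the OR nodes assigned to case 1, and add the set given by Lemma 4 for those assigned to case 3. By the Claim, this releases o_1, …, o_r.

One guess agrees with the first r OR nodes released by an optimal solution. For that guess the cost is at most ⌈log(t+1)⌉·OPT. Kill the cheapest set found, delete the released nodes, and repeat. After at most ⌈n_o/t⌉ rounds no OR node remains. Since D is acyclic, all nodes have then been released. □

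### 4.3 Uniform Weights Algorithm

**Theorem 5.** *With uniform weights and n_o ≥ 2, GDR can be approximated within O(n_o/log n_o) + α in time 2^{O(n_o log n_o)}·poly(n).*

We group the OR nodes by the part of the optimum that they use, as Guruswami, Lin, Ren and Zheng [5] do for formulas of depth three. To handle general graphs we need the following standard fact on important separators [21, Chapter 8].

Write R(Y) for the set of nodes reachable from c in D − Y. In time 4^k·poly(n) one can list at most 4^k c–Z separators with this property: for every minimal c–Z separator Y with |Y| ≤ k, the list contains some Y′ with |Y′| ≤ |Y| and R(Y) ⊆ R(Y′).

By minimality, each node of Y is c or has an inneighbor in R(Y). So it lies in Y′ ∪ R(Y′). Consequently, *every path into Z that meets Y also meets Y′*.

*Proof of Theorem 5.* Let k = ⌊½ log n_o⌋. Killing all OR nodes is feasible. If OPT > k, this has ratio at most 2n_o/log n_o.

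Otherwise let S* be an optimal solution, so that |S*| ≤ k. Guess the order in which it releases the OR nodes, and which of them it kills. Let J be the set of indices not served by cases 1 and 2. For every j ∈ J and every AND outneighbor c of o_j, compute the above list for c and Z_j. By dynamic programming over subsets of J, find listed sets of minimum total size such that each o_j with j ∈ J is served by one of them. Together with the guessed OR nodes, they form a feasible set.

Consider the correct guess. For each j ∈ J, the set S* contains a minimal c_j–Z_j separator Y_j, for some outneighbor c_j of o_j. There are at most 2^k distinct sets Y_j. For each such set Y, take the least j with Y_j = Y, and the corresponding Y′ from the list for c_j and Z_j. If Y_{j′} = Y, then Z_{j′} ⊆ Z_j. So Y′ meets every path from c_{j′} to Z_{j′}, and serves o_{j′}.

Thus the solution found has size at most (2^k + 1)·OPT ≤ (√n_o + 1)·OPT. We return the smallest feasible set over both methods and all guesses. □

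## 5 Discussion

Our linear lower bound rests on assumptions stronger than P ≠ NP, and something of this kind appears necessary. Theorem 4 with t = ⌈log n_o⌉ achieves ratio o(n_o) + O(log n log log n) in quasi-polynomial time. An NP-hardness proof for that ratio would therefore put NP in quasi-polynomial time.

We do not know whether Theorem 1(a) follows from FPT ≠ W[1] alone. We also leave open the exact exponent in Proposition 2.

## References

1. K. Jain, M. Hajiaghayi, K. Talwar. The generalized deadlock resolution problem. ICALP 2005.
2. I. Dinur, S. Safra. On the hardness of approximating label-cover. Inf. Process. Lett. 89, 2004.
3. I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. ITCS 2018.
4. P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. ITCS 2021.
5. V. Guruswami, B. Lin, X. Ren, X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.
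6. B. Lin, X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623.
7. MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
8. D. Lokshtanov, M. S. Ramanujan, S. Saurabh, M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. SODA 2020.
9. Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM 66, 2019.
10. Karthik C. S., I. Livni Navon. On hardness of approximation of parameterized set cover and label cover: threshold graphs from error correcting codes. SOSA 2021.
11. N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. Syst. Sci. 49, 1994.
12. M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. STOC 2002.
13. I. Dinur. The PCP theorem by gap amplification. J. ACM 54, 2007.
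14. V. Chvátal. A greedy heuristic for the set-covering problem. Math. Oper. Res. 4, 1979.
15. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS 43, 2006.
16. A. Agarwal, M. Charikar. On the advantage of network coding for improving network throughput. IEEE Information Theory Workshop, 2004.
17. S. Li, B. Laekhanukit. Polynomial integrality gap of flow LP for directed Steiner tree. SODA 2022.
18. P. Seymour. Packing directed circuits fractionally. Combinatorica 15, 1995.
19. G. Even, J. Naor, B. Schieber, M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. Algorithmica 20, 1998.
20. R. Erbacher, T. Jaeger, N. Talele, J. Teutsch. Directed multicut with linearly ordered terminals. arXiv preprint, 2014.
21. M. Cygan et al. *Parameterized Algorithms.* Springer, 2015.
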